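# Safe Fine-Tuning under Additive Gaussian Drift: An Exact Threshold and the Cost of Crossing It

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fine-tuning a controller on the running plant is safe if experiment $k$ is worse than its predecessor by at most a tolerance $\epsilon_k$. Kosmatopoulos and Kouvelas studied safe and convergent fine-tuning under unbounded disturbances whose unpredicted part is uncorrelated in time. We determine how far the tolerances can be reduced, and how much drift can be admitted, when the disturbance is additive and has stationary Gaussian increments with an almost everywhere positive spectral density.

The answer depends on one number, Kolmogorov's interpolation error $\kappa$ of the increments. Given a rough initial gradient, smooth performance indices can be tuned safely to stationarity if and only if $\kappa=0$ or $\sum_k\epsilon_k=\infty$. For $\kappa>0$ we also find the least total deterioration $D^*$ needed to reduce the optimality gap from $R$ to $\eta\le R/3000$, however many experiments are allowed. For well-conditioned strongly convex indices in $n$ parameters, and increment spectra that are nondecreasing in frequency,
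$$R+D^*\asymp R+n\kappa\ln(R/\eta)+n^{3/2}\kappa^2/\eta$$
up to absolute constants. Among power laws, $1/f$ noise is critical: safe tuning is still possible, but it can take exponentially longer than unconstrained tuning.

**Index Terms**—Adaptive Optimization, Safe Fine-Tuning, Lower Bounds, Drifting Disturbances, Kolmogorov Interpolation, $1/f$ Noise, SPSA

## I. INTRODUCTION

The parameters of a large control system are often adjusted while the system is in service. Each experiment returns one performance measurement, which mixes the effect of the parameters with that of the exogenous inputs. An operator wants the parameters to converge, and also wants no experiment to be noticeably worse than the previous one.

Kosmatopoulos and Kouvelas [12] formulated these two requirements and addressed them for unbounded exogenous inputs. Their analysis assumes that the prediction error of the inputs has conditional mean zero. Their bound on the deterioration in one experiment contains terms that do not vanish with time.

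Their motivation, however, includes long-term demand variations and aging. When such effects are not measured, they appear as a drift, which that assumption excludes. In motorway traffic, the application of [12], $1/f$ fluctuations have long been reported [13]. We therefore ask which drifts and which tolerances are compatible with convergence, for any algorithm whatsoever.

To our knowledge, the existing literature does not settle this question:

- **Randomized stochastic approximation.** Methods such as simultaneous perturbation stochastic approximation (SPSA) [15] tolerate almost arbitrary correlated noise [10], [2]. Sharp minimax rates are known for strongly convex indices [14], [2], [18], and a recent model-based method estimates drift explicitly [17]. These works do not limit the total deterioration, and their lower bounds, where present, vanish as the horizon grows.
- **Safe tuning.** Real-time optimization methods aim at monotone improvement of a controller [6], and safe Bayesian optimization keeps the performance above a fixed level [16]. Neither characterizes the disturbances under which monotone tuning is possible.
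- **Bandits with switching costs.** This is the closest work technically. Cesa-Bianchi, Dekel and Shamir [8] hide the best of finitely many actions behind a random walk, so that information is gained only by switching. Dekel, Ding, Koren and Peres [9] do so with a multi-scale walk. We borrow that insight. In those works, however, the drift is specially constructed and each switch has a known price. Here the spectrum is given, and a move is priced by the unknown index itself. Moves along level sets are free, and a tuner can find cheaper moves as it learns.

In this paper we treat additive disturbances with stationary Gaussian increments. Theorem 1 gives a necessary and sufficient condition for safe convergence from a rough initial gradient. Theorem 2 gives the least deterioration for a prescribed accuracy, for well-conditioned strongly convex indices and nondecreasing increment spectra. It is sharp up to constant factors and an additive term of the order of the initial gap. Theorem 3 is the finite-horizon counterpart for $1/f$ noise.

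### A. Notations

We write $|\cdot|$ for the Euclidean or induced norm, $e_i$ for the coordinate vectors, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. For a finite sequence $(v_k)$ of scalars or vectors, $\hat v(\omega)=\sum_kv_ke^{ik\omega}$.

### B. Interpolation of Stationary Sequences

Let $(w_k)_{k\in\mathbb Z}$ be a real zero-mean stationary sequence with spectral density $\varphi$, so that
$$E[w_jw_k]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(j-k)\omega}\varphi(\omega)\,d\omega .$$
Define
$$\kappa_m^2=\min_{\mu:\ \mu_0=1}E\Big(\sum_{|l|\le m}\mu_lw_l\Big)^2,\qquad \kappa^2=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\varphi(\omega)}\Big)^{-1},\tag{1.1}$$
with $\kappa=0$ if the integral diverges. We use Kolmogorov's interpolation theorem [11]; see also [5, Lemma 2.1].

- **(P1)** The $L^2$ distance from $w_0$ to the closed span of $\{w_l:l\ne0\}$ is $\kappa$. Equivalently, $\kappa_m\downarrow\kappa$.

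## II. PROBLEM FORMULATION: SAFE FINE-TUNING UNDER DRIFT

We consider the additive case of the model in [12, Section IV]. Experiment $k$ applies the parameters $\theta_k\in\mathbb R^n$, with $\theta_0=0$, and yields
$$J_k=F(\theta_k)+x_k .$$
The index $F$ is unknown and the disturbance $x_k$ is not measured. Put $w_k=x_k-x_{k-1}$ and $\Delta F_k=F(\theta_k)-F(\theta_{k-1})$, so that
$$\Delta J_k=J_k-J_{k-1}=\Delta F_k+w_k .$$

A *tuner* chooses $\theta_k$ as a measurable function of $\Delta J_1,\dots,\Delta J_{k-1}$ and of a random seed independent of the disturbance. Like the algorithm of [12], it works with differences. It may know the law of the disturbance, and its memory, computation and step sizes are unrestricted.

Given deterministic tolerances $\epsilon_k\ge0$, a run is *safe* if
$$F(\theta_k)\le F(\theta_{k-1})+\epsilon_k\quad\text{for all }k\ge1.\tag{2.1}$$
This is requirement (2.7) of [12] with slack $w_k+\epsilon_k$. Thus $\epsilon_k$ is the part of the slack for which the tuner is responsible.

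The *total deterioration* and the total variation of a run are
$$D_T=\sum_{k\le T}(\Delta F_k)_+,\qquad V_T=\sum_{k\le T}|\Delta F_k|=2D_T+F(0)-F(\theta_T).\tag{2.2}$$
A safe run has $D_T\le\sum_{k\le T}\epsilon_k$.

For the quantitative results, let $\mathcal F(R)$ be the class of $C^2$ functions with
$$\tfrac12I\preceq\nabla^2F\preceq2I,\qquad F(0)-F^*\le R,$$
where $F^*=\min F$. Let $D_T^*(\eta)$ be the infimum of the budgets $A\ge0$ for which some tuner satisfies
$$P\big(F(\theta_T)-F^*\le\eta,\ D_T\le A\big)\ge\tfrac34\quad\text{for every }F\in\mathcal F(R).\tag{2.3}$$
Finally, put $D^*(\eta)=\inf_TD_T^*(\eta)$. This is the deterioration that remains necessary when time is free.

## III. THE PROPOSED ALGORITHMS

Two algorithms will show that our lower bounds are attained. Both use the following procedure.

*Dwell measurement of order $m$.* Apply $y$ for $m+1$ experiments and then $y'$ for $m+1$ experiments. Let $k$ be the time of the switch, and let $\mu$ attain the minimum in (1.1). Then
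$$\sum_{|l|\le m}\mu_l\,\Delta J_{k+l}=F(y')-F(y)+\sum_{|l|\le m}\mu_lw_{k+l}.\tag{3.1}$$
All measurement times below are deterministic, so the error in (3.1) has variance $\kappa_m^2$.

**Algorithm 1 (staircase).** The inputs are $L>0$, $\delta\in(0,1)$ and a vector $g^{(0)}$. Set $z^{(0)}=0$ and
$$\beta=\frac1{400n^{3/2}},\qquad\lambda=\frac1{160\sqrt n},\qquad\delta_j=\frac{\delta\,2^{-j-1}}{n+1},$$
$$\zeta_j=\frac{3\lambda\beta\,4^{-j}|g^{(0)}|^2}{4L},\qquad H_j=\frac{2\beta\,4^j|g^{(0)}|^2}{L}.$$
Stage $j=0,1,\dots$ starts from $z=z^{(j)}$ and $g=g^{(j)}$. If $g=0$, the tuner stays at $z$ forever. Otherwise it proceeds as follows.

1) Put $h=\beta|g|/L$, $p_0=-g/|g|$ and $p_i=p_0+e_i/4$ for $1\le i\le n$. Define $y_0=z$ and $y_{i+1}=y_i+hp_i$ for $0\le i\le n$.

2) For $i=0,\dots,n$, move from $y_i$ to $y_{i+1}$ and form an estimate $\bar b_i$ of $b_i=F(y_{i+1})-F(y_i)$:

   - *If $\kappa=0$*, use one dwell measurement with $\kappa_m^2\le\delta_j\zeta_j^2$.
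   - *If $\kappa>0$ and $\sum\epsilon_k=\infty$*, average $\lceil4E[w_0^2]/(\delta_j\zeta_j^2)\rceil$ repetitions of the following trial. Starting from $\theta_{k-1}=y_i$, draw a fair sign $\chi$. Set $\theta_k=y_{i+1}$ if $\chi=1$ and $\theta_k=y_i$ otherwise, and set $\theta_{k+1}=y_{i+1}$. Record
   $$\chi(\Delta J_k-\Delta J_{k+1})=b_i+\chi(w_k-w_{k+1}).\tag{3.2}$$
   Between trials, return to $y_i$ along the segment. At time $l$, cover the fraction $\epsilon_l/H_j$ of the segment, or what remains of it.

3) Set $z^{(j+1)}=y_{n+1}$, and let $g^{(j+1)}$ have coordinates $4(\bar b_i-\bar b_0)/h$, $1\le i\le n$.

**Algorithm 2 (SPSA with dwell times).** This is a batched form of SPSA [15] that uses (3.1). The inputs are $R$, $\eta$, an integer $m\ge0$ and a positive number $s\ge\kappa_m$. Set $z^{(0)}=0$ and
$$R_j=\Big(\frac78\Big)^jR,\qquad N_j=\Big\lceil\max\Big\{144n,\frac{512n^2s^2}{R_j^2}\Big\}\Big\rceil,\qquad\alpha_j^2=\frac{2ns^2}{N_jR_j}.\tag{3.3}$$
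For $j=0,1,\dots$, as long as $R_j>\eta/8$:

1) Draw independent uniform vectors $\xi_1,\dots,\xi_{N_j}\in\{-1,1\}^n$.

2) For each $i$, let $Y_i$ be the dwell measurement of the move from $z^{(j)}-\alpha_j\xi_i$ to $z^{(j)}+\alpha_j\xi_i$.

3) Put $\bar g=(2\alpha_jN_j)^{-1}\sum_iY_i\xi_i$, and apply $z^{(j+1)}=z^{(j)}-\bar g/2$ for one experiment.

## IV. MAIN RESULTS

We use two assumptions. The second enters only one of the lower bounds.

- **(H1)** The increments $w_k$ form a zero-mean stationary Gaussian sequence whose spectral density $\varphi$ is positive almost everywhere.
- **(H2)** $\varphi$ is nondecreasing on $(0,\pi)$.

The main examples are the following.

1) *$1/f^a$ noise*, $0\le a\le2$, has $\varphi(\omega)=\sigma^2|2\sin(\omega/2)|^{2-a}$. White noise is $a=0$ and the random walk is $a=2$. Both assumptions hold, and $\kappa>0$ exactly when $a>1$.

2) A stationary Gaussian $x_k$ with almost everywhere positive spectral density $S$ satisfies (H1) and has $\kappa=0$. Indeed $\varphi\le\omega^2S$, so $\int S\cdot\int\varphi^{-1}\ge(\int|\omega|^{-1})^2=\infty$.

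3) Both assumptions are preserved under independent sums.

**Theorem 1.** *Let (H1) hold.*

*(a) Suppose that $\kappa=0$ or $\sum_k\epsilon_k=\infty$. Let $F$ be bounded below with $L$-Lipschitz gradient, and let $|g^{(0)}-\nabla F(0)|\le|g^{(0)}|/4$. Then, with probability at least $1-\delta$, Algorithm 1 is safe and $\nabla F(\theta_k)\to0$.*

*(b) Suppose that $\kappa>0$. Let $F_u(\theta)=\frac u2|\theta|^2-e_1^\top\theta$, so that $\nabla F_u(0)=-e_1$ is known. For every tuner and Lebesgue-almost every $u\in[1,2]$,*
$$P\Big(D_\infty<\infty\ \text{ and }\ \liminf_k|\nabla F_u(\theta_k)|=0\Big)=0 .$$

*Hence the guarantee in (a) is achievable for all $L$, $\delta$ and $g^{(0)}$ if and only if*
$$\int_{-\pi}^{\pi}\frac{d\omega}{\varphi(\omega)}=\infty\qquad\text{or}\qquad\sum_k\epsilon_k=\infty .$$

For the next two results, put
$$\mathcal B(s)=ns\ln\frac R\eta+\frac{n^{3/2}s^2}{\eta}.$$

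**Theorem 2.** *Let (H1) and (H2) hold with $\kappa>0$. For all $n\ge1$ and $0<\eta\le R/3000$,*
$$R+D^*(\eta)\asymp R+\mathcal B(\kappa).$$
*The upper bound, and the lower bound $R+D^*(\eta)\ge cn\kappa\ln(R/\eta)$, hold without (H2).*

**Theorem 3.** *Let the disturbance be $1/f$ noise, that is, $\varphi(\omega)=2\sigma^2|\sin(\omega/2)|$. Let $0<\eta\le R/3000$ and $T\ge2$. Then*
$$R+D_T^*(\eta)\ge c\,\mathcal B\big(\sigma/\sqrt{\ln T}\big).$$
*If $T\ge C\big(n\ln(R/\eta)+n^2\sigma^2/\eta^2\big)^2$, then also*
$$D_T^*(\eta)\le C\big(R+\mathcal B(\sigma/\sqrt{\ln T})\big).$$

*Proofs:* See Appendix B. ∎

For the additive Gaussian model, these theorems show how far the guarantees sought in [12] can be taken:

- Up to and including $1/f$ noise, the tuner's share of the slack can be set to zero, given a rough initial gradient.
- Beyond $1/f$ noise, no summable tolerances suffice, even for a quadratic with one unknown coefficient. The choice $\epsilon_k=1/k$ works, whereas $\epsilon_k=k^{-1.01}$ does not.
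- Under the assumptions of Theorem 2, $\eta\,D^*(\eta)\asymp n^{3/2}\kappa^2$ for all sufficiently small $\eta$. More experiments cannot reduce this product.

There is no conflict with Theorem 1 of [12], which excludes unpredicted drift and has non-summable slack.

*Remark 1:* Some initial information is necessary in Theorem 1(a). Let $\epsilon_k\equiv0$, and consider $F=\frac12|\theta\pm e_1|^2$. Before the first move the data have the same law for both signs, and every first move is uphill for at least one sign. So one of the two success probabilities is at most $1/2$.

*Remark 2:* The proofs of the upper bounds use only the second moments of the increments. Gaussianity is needed only for the lower bounds.

At the critical spectrum, a deterioration budget exponentiates the number of experiments.

**Corollary 1.** *In the setting of Theorem 3, let $\eta=R/3000$ and suppose that $\mathcal N:=n^2\sigma^2/R^2\ge n$. With no limit on $D_T$, (2.3) is achieved with $T\le C\mathcal N$. With the budget $A=bR$, $b\ge0$, it requires*
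$$T\ge\exp\big(c\,\mathcal N/(1+b)^2\big).$$
*If $b$ exceeds an absolute constant, $\exp(C\mathcal N)$ experiments suffice.*

*Proof:* The first claim is Lemma 5 with $m=0$ and $s^2=2\sigma^2$. For the second, note that $T\le1$ is impossible: $\theta_1$ is chosen without data and cannot serve both indices $\frac12|\theta\pm\sqrt{2R}\,e_1|^2$. For $T\ge2$, Theorem 3 gives $(1+b)R\ge cn\sigma/\sqrt{\ln T}$.

For the last claim take $T=\lceil e^{C\mathcal N}\rceil$ with $C$ large. The horizon condition of Theorem 3 holds, and $\sigma/\sqrt{\ln T}\le R/n$. Hence $\mathcal B(\sigma/\sqrt{\ln T})\le CR$. ∎

## V. A WORKED EXAMPLE

Suppose that the daily performance contains Gaussian white noise of standard deviation $\sigma>0$ and an independent Gaussian random walk with steps of standard deviation $\tau$. Then
$$\varphi(\omega)=\tau^2+2\sigma^2(1-\cos\omega),\qquad\kappa^2=\tau\sqrt{\tau^2+4\sigma^2}.$$

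If $\tau=0$, Theorem 1(a) gives convergence without a single uphill experiment. Every $\tau>0$, however small, rules this out. For $0<\tau\le\sigma$ and small $\eta$, Theorem 2 gives
$$D^*(\eta)\asymp n^{3/2}\,\tau\sigma/\eta .$$
The cost is therefore governed by the product $\tau\sigma$, which can be much larger than the drift variance $\tau^2$.

The optimal infinite filter has transform $\kappa^2/\varphi$. Its coefficients are $\mu_l=q^{|l|}$ with $q=(\tau^2+2\sigma^2-\kappa^2)/(2\sigma^2)$. For $\tau\ll\sigma$ we have $q\approx1-\tau/\sigma$, so the useful dwell time is of order $\sigma/\tau$ experiments.

## VI. CONCLUSIONS

For additive disturbances satisfying (H1), and given a rough initial gradient, convergence with summable tolerances is possible exactly when each increment of the disturbance can be interpolated perfectly from the others. Otherwise accuracy must be paid for with deterioration. We determined that cost for well-conditioned strongly convex indices under (H2).

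The lower bounds extend to every larger class of indices. We have not determined the sharp cost for ill-conditioned or nonconvex indices, or for spectra that violate (H2). Algorithm 1 establishes possibility only and is not designed to be fast.

## APPENDIX A: TECHNICAL PROOFS

Throughout, (H1) holds and $\Sigma_k\succ0$ is the covariance matrix of $(w_1,\dots,w_k)$. The number $1/(\Sigma_T^{-1})_{kk}$ is the variance of $w_k$ given the other $w_j$, $1\le j\le T$. So, for $\kappa>0$, (P1) gives
$$(\Sigma_T^{-1})_{kk}\le\kappa^{-2}.\tag{A.1}$$

All lower bounds use families of the form
$$F_u(\theta)=F_0(\theta)+u^\top\psi(\theta),\qquad u\sim N(0,P_0^{-1}),\tag{A.2}$$
with $u$ independent of the seed and the disturbance. Let $\mathcal G_k$ be generated by the seed and $\Delta J_1,\dots,\Delta J_k$. Put $d_k=\psi(\theta_k)-\psi(\theta_{k-1})$, and let $X_k$ have rows $d_1^\top,\dots,d_k^\top$.

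After subtracting the known contribution of $F_0$, the tuner observes $o_j=u^\top d_j+w_j$. For a fixed seed, $d_j$ is a function of $o_1,\dots,o_{j-1}$. The map $o\mapsto o-X_ku$ is therefore a triangular shift and preserves Lebesgue measure. So the likelihood is the $N(0,\Sigma_k)$ density at $o-X_ku$. It follows that, for every tuner, the law of $u$ given $\mathcal G_k$ is Gaussian with precision matrix
$$P_k=P_0+X_k^\top\Sigma_k^{-1}X_k.\tag{A.3}$$

Define
$$\gamma_k=(d_k^\top P_{k-1}^{-1}d_k)^{1/2},\qquad S_T=\sum_{k\le T}\gamma_k,\qquad\Lambda_T=\Big(\frac{\det P_T}{\det P_0}\Big)^{1/2}.$$
Given $\mathcal G_{k-1}$, the change $\Delta F_k$ is Gaussian with standard deviation $\gamma_k$. The first two lemmas show that each unit of information $\ln\Lambda_T$ costs a variation of order $\kappa$.

**Lemma 1.** *If $\kappa>0$, then $\ln\Lambda_T\le S_T/\kappa$ on every run.*

*Proof:* For independent increments this follows from the usual determinant recursion of linear bandits [1]. With correlated increments a move keeps yielding information later, so we charge each move for all of its future yield.

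Fix $T$, and pad $X_k$ with zero rows to a matrix $\tilde X_k$ with $T$ rows. Put
$$B_k=\begin{bmatrix}P_0^{1/2}\\ \Sigma_T^{-1/2}\tilde X_k\end{bmatrix},\qquad\tilde P_k=B_k^\top B_k .$$
Then $\tilde P_0=P_0$ and $\tilde P_T=P_T$. The leading $k\times k$ block of $\Sigma_T^{-1}$ is the inverse of a conditional covariance of $(w_1,\dots,w_k)$, so it dominates $\Sigma_k^{-1}$. Hence $\tilde P_k\succeq P_k$.

We have $B_k=B_{k-1}+ad_k^\top$ with $a=(0,\Sigma_T^{-1/2}e_k)$, and $|a|\le1/\kappa$ by (A.1). Thus
$$B_k\tilde P_{k-1}^{-1/2}=U+ab^\top,$$
where $U$ has orthonormal columns and $b=\tilde P_{k-1}^{-1/2}d_k$ satisfies $|b|\le\gamma_k$.

Multiply on the right by an orthogonal matrix that takes $b^\top$ to $|b|e_1^\top$. The first column then has norm at most $1+\gamma_k/\kappa$, and the others have norm $1$. Hadamard's inequality gives
$$\det\tilde P_k/\det\tilde P_{k-1}\le(1+\gamma_k/\kappa)^2 .$$
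Multiplying over $k$ proves the claim. ∎

**Lemma 2.** *For $T\le\infty$ and $\ell,V>0$, we have $P(S_T\ge\ell,\ V_T\le V)\le4V/\ell$.*

*Proof:* Put $t=2V/\ell$ and $\gamma_k'=\min\{S_k,\ell\}-\min\{S_{k-1},\ell\}$. Then $\gamma_k'$ is $\mathcal G_{k-1}$-measurable, $0\le\gamma_k'\le\gamma_k$, and $\sum_{k\le T}\gamma_k'=\min\{S_T,\ell\}$.

The bound on a Gaussian density gives $P(|\Delta F_k|<t\gamma_k\mid\mathcal G_{k-1})\le t$. Hence
$$W=\sum_{k\le T}\gamma_k'\,\mathbf 1\{|\Delta F_k|<t\gamma_k\}$$
satisfies $EW\le t\ell$. On the event in the statement, the terms omitted from $W$ have total weight at most $V_T/t\le\ell/2$, so $W\ge\ell/2$. By Markov's inequality, the event has probability at most $2t$. ∎

The next lemma plays the role of the switch-counting bound of [9], for any spectrum satisfying (H2).

**Lemma 3.** *Let (H2) hold and $\kappa>0$. Let $v_1,\dots,v_T\in\mathbb R^n$ satisfy $|v_1+\dots+v_k|\le H$ for all $k$. Then*
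$$\sum_{j,k}(\Sigma_T^{-1})_{jk}\,v_j^\top v_k\le\frac{2\pi H}{\kappa^2}\sum_k|v_k| .$$

*Proof:* For a scalar sequence $v$, Parseval's identity and a pointwise completion of the square give
$$v^\top\Sigma_T^{-1}v=\max_a\,(2a^\top v-a^\top\Sigma_Ta)\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}{\varphi}.$$
Summing over coordinates bounds the left side of the lemma by $\pi^{-1}\int_0^\pi|\hat v|^2/\varphi$.

Since $|\hat v|$ is even, for $0<\Omega\le\pi$ we have
$$\int_0^\Omega|\hat v|^2\le\int_{\mathbb R}\frac{\Omega^2|\hat v(\omega)|^2}{\Omega^2+\omega^2}\,d\omega=\pi\Omega\sum_jv_j^\top\sum_ke^{-\Omega|j-k|}v_k .$$
The function $k\mapsto e^{-\Omega|j-k|}$ is a convex combination of indicators of intervals. The sum of the $v_k$ over any interval has norm at most $2H$. Therefore
$$\int_0^\Omega|\hat v|^2\le2\pi\Omega H\sum_j|v_j| .$$

By (H2), each set $\{\omega\in(0,\pi):1/\varphi(\omega)>t\}$ is empty or an interval starting at $0$. Apply the last bound to these intervals and integrate over $t>0$. This gives
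$$\int_0^\pi\frac{|\hat v|^2}{\varphi}\le2\pi H\sum_j|v_j|\int_0^\pi\frac1\varphi .$$
Finally, $\pi^{-1}\int_0^\pi\varphi^{-1}=\kappa^{-2}$. ∎

**Lemma 4.** *Let $Z$ be a centered Gaussian vector and $b$ a fixed vector.*

*(i) If $P(\sum_k|b_k+Z_k|\le V)\ge0.7$, then $\sum_k(EZ_k^2)^{1/2}\le5V$.*

*(ii) If $P(|b+Z|\le r)\ge0.7$, then $E|Z|^2\le20r^2$.*

*Proof:* By Anderson's inequality [3], translating a symmetric convex set cannot increase its centered Gaussian measure. So we may take $b=0$.

If $Y\ge0$ and $P(Y\le y)\ge0.7$, the Cauchy–Schwarz inequality gives $EY\le y+(0.3\,EY^2)^{1/2}$.

For (i), take $Y=\sum|Z_k|$ and put $M=\sum(EZ_k^2)^{1/2}$. Then $EY=\sqrt{2/\pi}\,M$ and $EY^2\le M^2$, while $\sqrt{2/\pi}-\sqrt{0.3}>1/5$.

For (ii), take $Y=|Z|^2$. Then $EY^2\le3(EY)^2$, while $1-\sqrt{0.9}>1/20$. ∎

**Lemma 5.** *Let $0<\eta\le R/3000$. Algorithm 2 satisfies (2.3) with*
$$A\le C\big(R+\mathcal B(s)\big),\qquad T\le C(m+1)\Big(n\ln\frac R\eta+\frac{n^2s^2}{\eta^2}\Big).$$

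*Proof:* On $\mathcal F(R)$ we have $F-F^*\le|\nabla F|^2\le4(F-F^*)$. We show by induction that $E[F(z^{(j)})-F^*]\le R_j$, which holds for $j=0$. Write $z,\alpha,N$ for the quantities of stage $j$, and put $h=\alpha\sqrt n$. By (3.3), $h^2\le R_j/256$.

*One perturbation.* Fix $z$, and put
$$\Phi(\xi)=F(z+\alpha\xi),\qquad Q(\xi)=\Phi(\xi)-F(z)-\alpha\nabla F(z)^\top\xi .$$
Then $0\le Q\le h^2$. Let $Q_i$ be half the difference between the values of $Q$ at $\xi_i=1$ and at $\xi_i=-1$. Integrating along this edge of the cube gives
$$|Q_i(\xi)|\le\alpha\,|\partial_iF(z+\alpha\xi)-\partial_iF(z)|+2\alpha^2 .$$
Hence $\sum_iQ_i^2\le(4\alpha h)^2$. The Efron–Stein inequality $\operatorname{Var}Q\le\sum_iEQ_i^2$ [4] now yields
$$\operatorname{Var}Q\le(4\alpha h)^2,\qquad\operatorname{Var}\Phi\le\alpha^2\Gamma^2,\qquad\Gamma:=|\nabla F(z)|+4h .\tag{A.4}$$
The induction hypothesis gives $E\Gamma^2\le8R_j+32h^2\le9R_j$.

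*Gradient error.* Given $z$, the vector $(\Phi(\xi)-\Phi(-\xi))\xi/(2\alpha)$ has mean $\nabla F(z)+E[Q\xi]/\alpha$. By Bessel's inequality and (A.4), its bias has norm at most $4h$. Its second moment is at most $n\Gamma^2$.

The errors in (3.1) are independent of the $\xi_i$. Their contribution to $\bar g$ therefore has second moment at most $ns^2/(4\alpha^2N)$, whatever their correlations; this is the randomization argument of [10], [2]. Altogether,
$$E|\bar g-\nabla F(z)|^2\le32h^2+\frac{18nR_j}{N}+\frac{ns^2}{2\alpha^2N}\le\frac{R_j}2 .$$
Smoothness gives
$$F(z-\bar g/2)\le F(z)-\tfrac14|\nabla F(z)|^2+\tfrac14|\bar g-\nabla F(z)|^2.\tag{A.5}$$
The new expected gap is thus at most $\frac34R_j+\frac18R_j=R_{j+1}$, which completes the induction.

*Deterioration.* Let $\Phi_0=E_\xi\Phi\in[F(z),F(z)+h^2]$. The deterioration during the stage is at most
$$h^2+2\sum_{i=1}^N\sum_\pm|\Phi(\pm\xi_i)-\Phi_0|+\big(F(z-\bar g/2)-F(z)\big)_+ .$$
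By (A.4), (A.5) and (3.3), its expectation is at most
$$\frac{R_j}4+12N\alpha\sqrt{R_j}=\frac{R_j}4+12s\sqrt{2nN}\le\frac{R_j}4+C\Big(ns+\frac{n^{3/2}s^2}{R_j}\Big).$$

There are at most $C\ln(R/\eta)$ stages, and each has $R_j>\eta/8$. Summing gives $ED_T\le2R+C\mathcal B(s)$. The final expected gap is at most $\eta/8$. Two applications of Markov's inequality, each with failure probability $1/8$, give (2.3). The bound on $T=\sum_j(2(m+1)N_j+1)$ follows from (3.3). ∎

## APPENDIX B: PROOFS OF THEOREMS 1–3

### A. Proof of Theorem 1(a)

If $g^{(0)}=0$, then $\nabla F(0)=0$ and there is nothing to prove. Assume $g^{(0)}\ne0$.

The schedule of Algorithm 1 is deterministic and each stage is finite. For the return moves, finiteness follows from $\sum\epsilon_k=\infty$. The errors in (3.2) are uncorrelated because the signs are independent, and each has variance at most $4E[w_0^2]$. So in both cases, each scheduled measurement error of stage $j$ has second moment at most $\delta_j\zeta_j^2$.

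By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ we have $|\bar b_i-b_i|\le\zeta_j$ for all $i$ in every stage $j$. On this event we prove by induction that
$$|g^{(j)}-\nabla F(z^{(j)})|\le\tfrac14|g^{(j)}|,\qquad2^{-j}|g^{(0)}|\le|g^{(j)}|\le2^j|g^{(0)}|.\tag{B.1}$$

*Safety.* Assume (B.1) at stage $j$. Since $|p_i|\le5/4$, the polygonal path $y_0,\dots,y_{n+1}$ has length at most $\frac52nh=\lambda|g|/L$. At every point $y$ of this path, therefore, $|\nabla F(y)-\nabla F(z)|\le\lambda|g|$. Together with $g^\top p_i\le-\frac34|g|$, this gives
$$-2|g|\le\nabla F(y)^\top p_i\le-\tfrac14|g|.\tag{B.2}$$
So every forward move is downhill. A return move at time $l$ raises $F$ by at most $2h|g|\,\epsilon_l/H_j\le\epsilon_l$. The stage is safe.

*Induction step.* We have $|b_i/h-\nabla F(z)^\top p_i|\le\frac54\lambda|g|$ and $\zeta_j/h\le\frac34\lambda|g|$. Since $4(p_i-p_0)=e_i$,
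$$|g^{(j+1)}-\nabla F(z)|\le16\sqrt n\,\lambda|g|=|g|/10 .$$
It follows that $|g|/2\le|g^{(j+1)}|\le2|g|$, and that
$$|g^{(j+1)}-\nabla F(z^{(j+1)})|\le|g|/8\le|g^{(j+1)}|/4 .$$
This proves (B.1) at stage $j+1$.

*Convergence.* By (B.2), stage $j$ lowers $F$ by at least $\beta|g^{(j)}|^2/(4L)$. As $F$ is bounded below, $g^{(j)}\to0$. Throughout stage $j$ we have $|\nabla F(\theta_k)|\le2|g^{(j)}|$, so $\nabla F(\theta_k)\to0$. ∎

### B. Proof of Theorem 1(b)

Use (A.2) with $F_0(\theta)=-e_1^\top\theta$, $\psi(\theta)=|\theta|^2/2$ and $u\sim N(0,1)$. Letting $\ell\to\infty$ in Lemma 2 shows that, almost surely, $V_\infty<\infty$ implies $S_\infty<\infty$. By Lemma 1, this in turn implies $\sup_T\Lambda_T<\infty$.

Let $\mathcal E$ be the event that $u\in[1,2]$, $D_\infty<\infty$ and $\liminf|\nabla F_u(\theta_k)|=0$. On $\mathcal E$, (2.2) gives $V_\infty<\infty$. Hence $F_u(\theta_k)$ converges, and its limit must be $\min F_u$. Thus $\theta_k\to e_1/u$. The $\mathcal G_T$-measurable estimates $\bar u_T=1/|\theta_T|$, set to $0$ when $\theta_T=0$, therefore converge to $u$ on $\mathcal E$.

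By (A.3), the posterior density of $u$ is at most $\Lambda_T/\sqrt{2\pi}$. So for all $t,M>0$,
$$P(|u-\bar u_T|\le t,\ \Lambda_T\le M)\le tM .$$
Fatou's lemma gives $P(\mathcal E,\ \sup_T\Lambda_T\le M)\le tM$. Letting $t\to0$ and then $M\to\infty$ yields $P(\mathcal E)=0$. Fubini's theorem gives the claim for almost every $u\in[1,2]$.

Finally, if $\sum\epsilon_k<\infty$, every safe run has $D_\infty<\infty$. Together with part (a), this proves the stated equivalence. ∎

### C. Proof of Theorem 2

For the upper bound, use (P1) to choose $m$ with $\kappa_m\le2\kappa$, and apply Lemma 5 with $s=2\kappa$.

For the lower bounds, let a tuner satisfy (2.3) for some $T$ and $A$, and put $V=2A+R$. We use two families (A.2), each with $P_0=(n/\rho^2)I$ and with $F_u\in\mathcal F(R)$ whenever $|u|\le4\rho$. Markov's inequality gives $P(|u|\le4\rho)\ge15/16$. By (2.2), the event
$$\mathcal E=\{|u|\le4\rho,\ F_u(\theta_T)-\min F_u\le\eta,\ V_T\le V\}$$
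therefore has probability at least $45/64>0.7$.

**The logarithmic term.** Take $F_u(\theta)=\frac12|\theta|^2+u^\top\theta$ and $\rho^2=R/8$. The initial gap is $|u|^2/2$, which is at most $R$ for $|u|\le4\rho$. On $\mathcal E$ we have $|u+\theta_T|^2\le2\eta$.

A ball of squared radius $2\eta$ has volume at most $(4\pi e\eta/n)^{n/2}$. The posterior density of $u$ is at most $\Lambda_T(n/(2\pi\rho^2))^{n/2}$. Hence
$$P(\mathcal E\mid\mathcal G_T)\le\Lambda_T\,(16e\eta/R)^{n/2}.$$
Split according to whether $S_T\ge8V$. Lemmas 2 and 1 give
$$0.7\le\tfrac12+e^{8V/\kappa}(16e\eta/R)^{n/2}.$$
Using $5\le25^{n/2}$ and $\eta\le R/3000$, we obtain
$$V\ge\frac{n\kappa}{16}\ln\frac R{400e\eta}\ge cn\kappa\ln\frac R\eta.\tag{B.3}$$

**The term $n^{3/2}\kappa^2/\eta$.** Put $\rho^2=360\eta$ and $r=24\rho$, and take
$$F_u(\theta)=\tfrac12|\theta|^2+u^\top\psi(\theta),\qquad\psi(\theta)=\frac{\theta}{\sqrt{1+|\theta|^2/r^2}} .$$
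Bounded perturbations of a quadratic are standard in this subject [14], [2], [18], and this particular map appears in [7].

*Membership in the class.* Write $z=\theta/r$ and $q=\sqrt{1+|z|^2}$. The Jacobian of $\psi$ is $\psi'=I/q-zz^\top/q^3\succeq q^{-3}I$, and
$$\nabla^2(u^\top\psi)=\frac1r\Big[\frac{3(u^\top z)zz^\top}{q^5}-\frac{uz^\top+zu^\top+(u^\top z)I}{q^3}\Big].$$
This matrix has norm at most $6|u||z|/(rq^3)\le3|u|/r$. For $|u|\le4\rho$, the Hessian of $F_u$ thus lies between $\frac12I$ and $\frac32I$. Moreover $F_u(0)=0$ and $F_u\ge-|u|^2/2\ge-2880\eta\ge-R$. So $F_u\in\mathcal F(R)$.

*Success locates $u$.* On $\mathcal E$, the gradient $\nabla F_u(\theta_T)=\theta_T+\psi'(\theta_T)u$ has norm at most $2\sqrt\eta$. Since $\nabla F_u(0)=u$, strong convexity gives
$$|\theta_T|\le2(2\sqrt\eta+|u|)\le r/2 .$$
Hence $q^3\le3/2$ at $\theta_T$. The $\mathcal G_T$-measurable estimate $\bar u=-\psi'(\theta_T)^{-1}\theta_T$ therefore satisfies $|u-\bar u|\le3\sqrt\eta$ on $\mathcal E$.

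*Conditioning on the run.* Since $P(\mathcal E)>0.7$, we can fix a realization of the seed and the data for which $P(\mathcal E\mid\mathcal G_T)\ge0.7$. The path $\theta_0,\dots,\theta_T$ is now deterministic, and $u$ is Gaussian with covariance $P_T^{-1}$. Each $\Delta F_k$ is an affine function of $u$ with standard deviation $|v_k|$, where $v_k=P_T^{-1/2}d_k$. Lemma 4 gives
$$\sum_k|v_k|\le5V,\qquad\operatorname{tr}P_T^{-1}\le180\eta=\rho^2/2 .$$
Since $P_T\succeq P_0$ and $|\psi|\le r$, we also have
$$|v_1+\dots+v_k|=|P_T^{-1/2}\psi(\theta_k)|\le\frac{\rho r}{\sqrt n}=\frac{8640\,\eta}{\sqrt n}.$$

By (A.3) and Lemma 3,
$$\frac n2\le n-\frac n{\rho^2}\operatorname{tr}P_T^{-1}=\operatorname{tr}\big(P_T^{-1}X_T^\top\Sigma_T^{-1}X_T\big)=\sum_{j,k}(\Sigma_T^{-1})_{jk}v_j^\top v_k\le\frac{2\pi}{\kappa^2}\cdot\frac{8640\,\eta}{\sqrt n}\cdot5V .$$
Thus
$$V\ge c\,n^{3/2}\kappa^2/\eta.\tag{B.4}$$

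Neither (B.3) nor (B.4) depends on $T$, and only (B.4) uses (H2). Since $R+A\ge V/2$, the theorem follows. ∎

### D. Proof of Theorem 3

Here $\frac2\pi\sigma^2|\omega|\le\varphi(\omega)\le\sigma^2|\omega|$ on $[-\pi,\pi]$.

**Lower bound.** For $v\in\mathbb R^T$ we have $|\hat v|^2\le T|v|^2$. So the frequencies $|\omega|\le1/T$ carry at most the fraction $1/\pi<1/2$ of $\int_{-\pi}^\pi|\hat v|^2$. Consequently,
$$\int_{-\pi}^\pi|\hat v|^2\max\{|\omega|,1/T\}\,d\omega\le2\int_{-\pi}^\pi|\hat v|^2|\omega|\,d\omega .$$
It follows that $\Sigma_T\succeq\Sigma_T^\circ$, where $\Sigma_T^\circ$ is the covariance matrix for the density
$$\varphi^\circ(\omega)=\frac{\sigma^2}{\pi}\max\{|\omega|,1/T\}.$$
This density satisfies (H2), and its interpolation error is $\kappa^\circ=\sigma/\sqrt{1+\ln(\pi T)}$.

A tuner facing $\varphi^\circ$ can draw an independent $N(0,\Sigma_T-\Sigma_T^\circ)$ vector and add it to its observations. In this way it simulates any $T$-step tuner facing $\varphi$. Theorem 2 applied to $\varphi^\circ$ therefore gives
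$$R+D_T^*(\eta)\ge c\,\mathcal B(\kappa^\circ)\ge c\,\mathcal B\big(\sigma/\sqrt{\ln T}\big).$$

**Upper bound.** We use a filter spread over many scales, as in the rigidity proofs discussed in [5]. For $m\ge2$, put $M=\lfloor\log_2m\rfloor$ and
$$\mu_l=\frac1M\sum_{j=0}^{M-1}\big(1-|l|/2^j\big)_+ .$$
Then $\mu_0=1$, and $\mu$ is supported in $|l|\le m$.

The transform of the $j$th summand is a Fejér kernel, which lies between $0$ and $\min\{2^j,\pi^2/(2^j\omega^2)\}$. Summing two geometric series gives $0\le\hat\mu(\omega)\le4\pi/(M|\omega|)$. Hence
$$\kappa_m^2\le\frac1{2\pi}\int_{-\pi}^\pi\hat\mu^2\varphi\le\frac{4\pi\sigma^2}{M}\cdot\frac1{2\pi}\int_{-\pi}^\pi\hat\mu=\frac{4\pi\sigma^2}{M}.$$

Apply Lemma 5 with $m=\lfloor\sqrt T\rfloor$ and $s=\kappa_m\le C\sigma/\sqrt{\ln T}$. Under the horizon condition, the algorithm uses at most $T$ experiments. It then holds its last parameters until time $T$, which adds no deterioration. ∎
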